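# Tail exponents and finite risk for parallel Bayesian logspline density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parallel logspline estimator is the normalized product of $M$ logspline maximum likelihood estimators, one for each subset posterior. These need not exist, so its mean integrated squared error is defined conditionally on their existence. We ask whether this conditional error is finite. For splines of order $k\ge2$ it is not, however large the sample. We find the exact tail exponent of the integrated squared error. It equals $\min\{1,2/(k-1)\}$, except that for cubic splines it drops from $2/3$ to $1/2$ as soon as $M\ge2$. For $k\ge3$, interpolating the product by piecewise polynomials of degree $l$ restores a finite error of optimal order if $l\le7$ or $l=9$, and for no other degree. Finally, adding uniform pseudo-observations gives an unconditional bound of optimal order, with the number of knots allowed to be proportional to the sample size.

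**Keywords:** logspline density estimation, parallel algorithms, heavy tails, total positivity.

**Mathematics Subject Classification:** 62G07, 62G20, 41A15.

## 1 Introduction

When a dataset is held in $M$ separate locations, its posterior density can be written as $p\propto p^*=\prod_{m=1}^M p_m$, where the subset posterior $p_m$ involves only the data in location $m$. Communication-free methods draw $n$ samples from each $p_m$, estimate these densities separately, and multiply the estimates. Neiswanger et al. [16] do this with kernel estimators. Miroshnikov and Savelev [14] expand the mean integrated squared error (MISE) of that method. They note that the normalizing factor may have infinite moments, and work with a modified error functional instead.

Kotsiopoulos, Miroshnikov and Conlon [12], following Miroshnikov et al. [15], use logspline estimators of order $k$ with $K$ knot intervals. They condition on the event $\underline\Omega$ that all $M$ likelihood maximizers exist. For densities of smoothness $q$ they state a conditional MISE of order $n^{-2q/(2q+1)}$ for the product $\hat p^*$, its normalization $\hat p$, and an interpolated version $\tilde p$.

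The underlying theory concerns convergence in probability. It is due to Stone [18], for $K=o(n^{1/2-\epsilon})$, and to Barron and Sheu [2], for $K^2/n\to0$. Rates in probability for penalized versions are given by Huang and Su [8] and Hou et al. [7]. A condition $K^2/n\to0$, up to logarithms, also appears in the uniform theory of spline M-estimators of Cattaneo et al. [5]. Such results do not control moments, and Seifert and Gasser [17] showed that local polynomial regression can have infinite unconditional variance.

In this article we ask which moments of the error are finite, given that the parallel logspline estimator exists. We know of no earlier answer, even for $M=1$. Our results are as follows.

- We characterize existence by an interlacing condition on the sample (Theorem 4.1).
- The conditional MISE of $\hat p^*$ and of $\hat p$ is infinite. Moreover, $\mathbb P(\|\hat p-p\|_2^2>t\mid\underline\Omega)=t^{-\gamma+o(1)}$ with an explicit $\gamma$, which depends on $M$ only for cubic splines (Theorem 4.2).
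- With $K$ uniform pseudo-observations, the unconditional MISE is at most a constant times the squared approximation error plus $K/n$. This holds for $K$ up to a constant multiple of $n$ (Theorem 4.3).
- Without pseudo-observations, the conditional MISE of $\tilde p$ is of optimal order if the Newton–Cotes weights of degree $l$ are positive, and is infinite otherwise (Theorem 4.4).

In particular, the MISE bounds in [12, Theorems 4.1 and 4.2] do not hold as stated. Their proofs use [12, Theorem 2.3], which takes Stone's bounds in probability to hold at every point of the existence event. The corresponding rates in probability are unaffected.

Section 2 recalls the logspline fit and Section 3 defines the parallel estimators. The results are stated in Section 4, proved in Section 5 and illustrated in Section 6. The Appendix lists the hypotheses and the classical facts we use.

## 2 Preliminaries

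### 2.1 The logspline fit

Fix $k\ge2$ and knots $0=t_0<t_1<\dots<t_K=1$. Put $t_i=0$ for $i<0$ and $t_i=1$ for $i>K$. The intervals $I_i=(t_{i-1},t_i)$, $1\le i\le K$, are the *cells*, and $h$ is their least length.

Let $\mathcal S$ be the space of $C^{k-2}$ functions that are polynomials of degree less than $k$ on each cell, and let $\mathcal S_+$ be its nonnegative elements. The B-spline basis is $B_1,\dots,B_J$, where $J=K+k-1$ and $B_j$ has support $[t_{j-k},t_j]$. We write $\|\cdot\|_I$ for the supremum norm on $I$, and $\|\cdot\|$ if $I=[0,1]$.

**Lemma 2.1.** *Let $\nu$ be a probability measure on $[0,1]$. The functional $\nu(s)-\int e^s$ has a maximizer in $\mathcal S$ if and only if $\nu(\sigma)>0$ for all nonzero $\sigma\in\mathcal S_+$. The maximizer is unique, depends smoothly on $(\nu(B_j))_j$, and satisfies*
$$\int\phi\,e^s=\nu(\phi),\qquad \phi\in\mathcal S.\tag{2.1}$$

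*Proof.* The functional is strictly concave. If $\nu(\sigma)=0$ for a nonzero $\sigma\in\mathcal S_+$, it increases strictly in the direction $-\sigma$. Otherwise it tends to $-\infty$ along every ray. The first-order condition is (2.1), and the inverse function theorem gives smoothness. ∎

We call the density $e^s$ the *logspline fit* to $\nu$. The fit to the empirical measure $P_n$ of a sample $\theta_1,\dots,\theta_n$ is the usual logspline maximum likelihood estimator.

### 2.2 Two elementary bounds

By Markov's inequality for derivatives, a polynomial $Q$ of degree less than $k$ satisfies $|Q|\ge\|Q\|_I/2$ on a fixed fraction of the interval $I$, and
$$\sup_I e^Q\le C_k\,(1+\operatorname{osc}_I Q)\,|I|^{-1}\int_I e^Q.\tag{2.2}$$

Let $e^s$ be the fit to $P_n$, and put $A=\max s$ and $T=\|A-s\|$. By (2.1) and Jensen's inequality, $P_n(s)=\int se^s\ge0$. Hence
$$0\le A\le\log\big(C_k(1+T)/h\big),\qquad P_n(A-s)\le A,\qquad A-s(\theta_i)\le nA.\tag{2.3}$$

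## 3 Parallel logspline estimators

Let $P_n^m$ be the empirical measure of the sample from $p_m$, and let $\hat p_m=e^{s_m}$ be the fit to it. On the event $\underline\Omega$ that all $M$ fits exist, set
$$\hat p^*=\prod_m\hat p_m,\qquad \hat p=\hat p^*\Big/\int\hat p^*.$$

Let $l\ge1$, and let $1/(l\Delta x)$ be an integer. Denote by $\Pi$ Lagrange interpolation of degree $l$ at the nodes $j\Delta x$, on consecutive intervals of length $l\Delta x$. The interpolated estimator of [12] is
$$\tilde p=\Pi\hat p^*/\tilde\lambda,\qquad\tilde\lambda=\int\Pi\hat p^*.$$

Finally, let $\check p_m$ be the fit to
$$\nu_m=(1-\varepsilon)P_n^m+\varepsilon\,dx,\qquad\varepsilon=\frac K{n+K},$$
and put $\check p^*=\prod_m\check p_m$ and $\check p=\check p^*/\int\check p^*$. These always exist. The modification is Laplace's add-one rule, or equivalently the posterior mode under a conjugate prior [6].

For an estimator $f$ of $g$ we write $\operatorname{MISE}(g,f)=\mathbb E\|f-g\|_2^2$, and $\operatorname{MISE}(g,f\mid\underline\Omega)$ for the conditional expectation. Hypotheses (H1)–(H3) are stated in Section 7.1.

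## 4 Main results

### 4.1 Existence and error tails for the maximum likelihood estimator

**Theorem 4.1.** *Suppose that the sample points are distinct and avoid the knots. The logspline estimator exists if and only if*

> **(I)** *there are sample points $x_1<x_3<x_5<\cdots$ and sample points $x_2<x_4<\cdots$ with $t_{j-k}<x_j<t_j$ for $1\le j\le J$.*

*The two sequences may share points.*

**Theorem 4.2.** *Assume (H1) and (H2). Fix $K\ge4$ and $n\ge kK$.*

*(a) For both $(g,f)=(p^*,\hat p^*)$ and $(g,f)=(p,\hat p)$, there is $c>0$ such that for all large $t$*
$$\mathbb P(\|f-g\|_2^2>t\mid\underline\Omega)\ge c\,t^{-\min\{1,\,2/(k-1)\}}.$$
*In particular, $\operatorname{MISE}(p^*,\hat p^*\mid\underline\Omega)=\operatorname{MISE}(p,\hat p\mid\underline\Omega)=\infty$.*

*(b) If $k=4$ and $M\ge2$, assume also that $K\ge26$. Then, as $t\to\infty$,*
$$\mathbb P(\|\hat p-p\|_2^2>t\mid\underline\Omega)=t^{-\gamma+o(1)},\qquad
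\gamma=\begin{cases}1,&k=2,3,\\ 2/3,&k=4,\ M=1,\\ 1/2,&k=4,\ M\ge2,\\ 2/(k-1),&k\ge5.\end{cases}$$

The cubic exception is caused by multiplication. A cubic fit can have a very narrow spike of negligible mass at an endpoint where there are no data. A second fit can suppress everything else, and normalization then gives the spike almost all the mass.

### 4.2 Error bound for the estimator with pseudo-observations

Put
$$\rho=\max_m\inf_{s\in\mathcal S}\|\log p_m-s\|+\sqrt{K/n}.$$

**Theorem 4.3.** *Assume (H1)–(H3). There is $\rho_0>0$ such that the following hold whenever $\rho\le\rho_0$.*

*(a) For every $r\ge1$, every $m$ and every cell $I_i$,*
$$\mathbb E\|\check p_m-p_m\|_{I_i}^r+\mathbb E\|\log\check p_m-\log p_m\|_{I_i}^r\le C_r\rho^r.$$

*(b) $\operatorname{MISE}(p^*,\check p^*)+\operatorname{MISE}(p,\check p)\le C\rho^2$.*

*The constants do not depend on $n$ or $K$.*

### 4.3 A dichotomy for the interpolated estimator

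**Theorem 4.4.** *Assume (H1)–(H3).*

*(a) Let $l\le7$ or $l=9$. There are positive constants $c_0,\rho_0,C$ such that, if $\rho\le\rho_0$, $K\le c_0n/\log n$ and $\Delta x\ge1/n$, then*
$$\operatorname{MISE}(p,\tilde p\mid\underline\Omega)\le C\big(\rho^2+\|p^*-\Pi p^*\|^2\big).$$

*(b) Let $l=8$ or $l\ge10$. If $k\ge3$, $K\ge4$, $n\ge kK$ and $l\Delta x<t_1$, then $\mathbb E[\|\tilde p\|_1;\ \underline\Omega,\ \tilde\lambda\ne0]=\infty$. In particular, the conditional MISE of $\tilde p$ is infinite.*

**Remark 4.1.** The proof of (a) shows that $\hat p$ also has mean squared error $O(\rho^2)$ outside an event of probability at most $CKe^{-cn/K}$. The heavy tails come from that event, so simulations with many samples per cell will rarely show them.

## 5 Proofs of the main theorems

In Sections 5.1–5.3, constants may depend on $n,M,k,L$ and the knots. Almost surely, a sample and the knots cut $[0,1]$ into $n+K$ intervals, which we call *gaps*. Let $G$ be the product of their lengths. By the Dirichlet integral on each cell,
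$$\mathbb E\,G^{-a}<\infty\qquad(0<a<1).\tag{5.1}$$

### 5.1 Proof of the existence criterion

Condition (I) is in the spirit of the moment theory of Micchelli and Pinkus [13]. We need a quantitative form of it with the correct power of $G$. The first step uses the classical composition formula of total positivity [11].

**Lemma 5.1.** *Let $k\ge1$ and $x_1<\dots<x_{r+k}$, and let $N_i$ be the B-spline with knots $x_i,\dots,x_{i+k}$. Let $0<\kappa\le1$, and let $\tau_1<\dots<\tau_r$ satisfy*
$$\alpha_i:=\frac{\tau_i-x_i}{x_{i+k}-x_i}\in(0,1),\qquad\tau_{i+1}-\tau_i\ge\kappa\,(x_{i+k}-x_{i+1}).$$
*Then $\det(N_i(\tau_j))\ge c(k,r,\kappa)\prod_i\big(\alpha_i(1-\alpha_i)\big)^{k-1}$.*

*Proof.* We use induction on $k$. For $k=1$ the matrix is the identity.

For $k\ge2$, let $Q_i$, $0\le i\le r$, be the B-spline with knots $x_{i+1},\dots,x_{i+k}$, scaled to have integral one. Then $N_i'=Q_{i-1}-Q_i$. With $\tau_0=-\infty$ and $\tau_{r+1}=\infty$, row and column operations give
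$$\det(N_i(\tau_j))_{i,j=1}^r=\int_{\tau_j<y_j<\tau_{j+1}}\det(Q_i(y_j))_{i,j=0}^r\,dy.$$
The integrand is nonnegative by (S1). Restrict $y_j$ to the middle third of $\Gamma_j=(\tau_j,\tau_{j+1})\cap(x_{j+1},x_{j+k})$. With $\alpha_0=0$ and $\alpha_{r+1}=1$,
$$\omega_j:=\frac{|\Gamma_j|}{x_{j+k}-x_{j+1}}\ge\min\{\kappa,1-\alpha_j,\alpha_{j+1}\}\ge\kappa(1-\alpha_j)\alpha_{j+1}.$$
The relative position of $y_j$ in the support of $Q_j$ lies in $[\omega_j/3,1-\omega_j/3]$. Also,
$$3(y_j-y_{j-1})\ge\min(\tau_{j+1},x_{j+k})-\max(\tau_{j-1},x_j)\ge\kappa\,(x_{j+k-1}-x_{j+1}).$$
So the induction hypothesis applies with $\kappa/3$, and the integrand is at least $c\prod_j\omega_j^{k-2}/(x_{j+k}-x_{j+1})$. The integral is therefore at least $c\prod_j\omega_j^{k-1}$. ∎

**Proposition 5.2.** *Assume (I). Let $\sigma\in\mathcal S_+$ satisfy $\sigma(\theta_i)\le1$ for all $i$. Then:*

*(a) $\|\sigma\|\le CG^{1-k}$;*

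*(b) if $k\ge3$, then $\max\{\sigma'(0),-\sigma'(1)\}\le CG^{-\mu}$, where $\mu=1$ for $k=3$ and $\mu=2$ for $k\ge4$.*

*Proof.* Write $\sigma=\sum c_jB_j$. If $k=2$, all $c_j$ are nonnegative and $B_j(x_j)\ge G$, which proves (a). Let $k\ge3$.

*Step 1: a comparison spline.* Take the sample points $x_j$ of one parity in (I). For the other parity, define auxiliary nodes as follows: $x_1=0$, $x_J=1$, and for $1<j<J$ the node $x_j$ is the midpoint of
$$[x_{j-1},x_{j+1}]\cap[t_{j-k+1}-h/4,\ t_{j-1}+h/4].$$
This intersection has length at least $\min\{x_{j+1}-x_{j-1},h/4\}$. So both spacings next to $x_j$ are at least $c(x_{j+1}-x_{j-1})$. For $1\le j<K$ we have $x_j<t_j<x_{j+k}$, with a margin of at least $3h/4$ whenever the node concerned is auxiliary.

By (S1), there is $\psi\in\mathcal S$ equal to $1$ at the selected sample points and to $0$ at the auxiliary nodes. The inverse of the collocation matrix has checkerboard signs. Since $\sigma\le\psi$ at the selected points and $\sigma\ge\psi$ at the auxiliary nodes,
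$$c_j\le c_j(\psi)\quad\text{for all $j$ of the selected parity.}\tag{5.2}$$

*Step 2: proof of (a).* Let $R=\prod_j(x_{j+1}-x_j)^{-1}$. Every divided difference of $\psi$ at consecutive nodes is $O(R)$. Write $\psi$ as a polynomial of degree less than $k$ plus $\sum_{j=1}^{K-1}d_j(x-t_j)_+^{k-1}$. With $N_i$ as in Lemma 5.1,
$$\Delta_i:=(x_{i+k}-x_i)[x_i,\dots,x_{i+k}]\psi=\sum_jd_jN_i(t_j),\qquad1\le i<K.\tag{5.3}$$
By Cramer's rule, $|d_j|\le CR/D$, where $D=\det(N_i(t_j))$. The step function $\psi^{(k-1)}/(k-1)!$ has jumps $d_j$, and $[x_1,\dots,x_k]\psi$ is an average of its values. Thus $\|\psi^{(k-1)}\|\le CR/D$, and Newton's formula gives $\|\psi\|\le CR/D$.

For each interior knot, mark a shortest gap adjacent to it. A gap marked twice is a whole cell and has length at least $h$. Lemma 5.1 with $\kappa=h$ therefore gives
$$D\ge c\prod_{g\text{ marked}}|g|^{k-1}.$$
The selected sample points cut $[0,1]$ into intervals. Each of these either has length at least $h$ or contains an unmarked gap. Hence
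$$R\le C\prod_{g\text{ unmarked}}|g|^{-2}.$$
It follows that $\|\psi\|\le CG^{1-k}$. Now (5.2) for both parities, together with $0\le\sigma\le\max_jc_j$, proves (a).

*Step 3: proof of (b).* By symmetry, consider only the endpoint $0$. By (I), the order statistics satisfy $\theta_{(i)}<t_{2i-1}$ for $2i-1\le J$. If $\theta_{(i)}<t_{2i-k}$ for some $i\le J/2$, take the least such $i$ and restrict the spline space to $[0,t_{2i-k}]$. Then $K$ and $J$ become $2i-k$ and $2i-1$. In either case we may select
$$x_{2i}=\theta_{(i)}\in(t_{2i-k},t_{2i-1}),\qquad 2i\le J,$$
and carry out Step 1. Since $\sigma'(0)=(k-1)(c_2-c_1)/t_1$ and $c_1\ge0=c_1(\psi)$, (5.2) gives $\sigma'(0)\le\psi'(0)$.

Add a node $x_0=x_1=0$, and define $N_0$ and $\Delta_0$ accordingly, so that (5.3) holds for $i=0$. Let $D_i(\tau)$ be the determinant of $(N_a(\tau_j))_{0\le a<K,\,1\le j<K}$ with row $i$ deleted. By Cramer's rule,
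$$|\Delta_0|\le\sum_{i\ge1}|\Delta_i|\,D_i(t)/D_0(t).$$

Replace $t_1,t_2,\dots$ one at a time by $\tau_j=t_j-h/2$. We have $x_j+h/4\le\tau_j<t_j<x_{j+k}$. So $D_0$ stays positive, and $D_0(\tau)\ge c$ by Lemma 5.1. At each replacement, the square matrix containing both the old and the new column is totally nonnegative. The Desnanot–Jacobi identity for this matrix gives
$$D_0(\text{old})D_i(\text{new})-D_0(\text{new})D_i(\text{old})\ge0.$$
Hence $D_i(t)/D_0(t)\le D_i(\tau)/D_0(\tau)\le C$, and $|\Delta_0|\le CR$.

Now $[x_0,\dots,x_{k-1}]\psi=[x_1,\dots,x_k]\psi-\Delta_0$. Descending through the recursion for divided differences gives $\psi'(0)=[x_0,x_1]\psi=O(R)$. We always have $R\le CG^{-2}$. If $k=3$, each $(x_{2i},x_{2i+2})$ contains the knot $t_{2i-1}$, and hence at least two gaps. The end intervals enter $R$ only to the first power, so $R\le C/G$. ∎

**Proof of Theorem 4.1.** If (I) holds and $\sigma\in\mathcal S_+$ vanishes on the sample, then Proposition 5.2(a) applies to every positive multiple of $\sigma$. So $\sigma=0$, and the estimator exists by Lemma 2.1.

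Suppose that (I) fails for one parity. Along that parity, let $x_j$ be the least sample point exceeding $t_{j-k}$ and $x_{j-2}$. Let $j$ be the first index for which there is no such point below $t_j$. Let $i\le j$ be the last index with $x_{i-2}<t_{i-k}$, or the initial index if there is none. Then $(t_{i-k},t_j)$ contains exactly $(j-i)/2$ sample points. By (S2), a nonzero nonnegative combination of $B_i,\dots,B_j$ vanishes at all of them. So the estimator does not exist. ∎

### 5.2 Proof of the upper bound on the tails

**Lemma 5.3.** *Let $k\ge3$, let $e^s$ be the fit to $P_n$, and let $0<\eta<\min(t_1,\theta_{(1)})$. For every $\sigma\in\mathcal S_+$,*
$$\sigma(\eta)\int_0^\eta e^s\le2\big(1+P_n(\sigma)\big).$$

*Proof.* Apply (S2)(ii) on $[\eta,1]$ to $B_1/(1+\sigma)$ and the span of the functions $B_j/(1+\sigma)$, $j\ge2$. After scaling, we obtain $\phi\in\mathcal S$ and points $\eta\le y_1<\dots<y_J$ with
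$$|\phi|\le1+\sigma\ \text{ on }[\eta,1],\qquad\phi(y_j)=(-1)^{j-1}(1+\sigma(y_j)).$$
The functions $\phi-\sigma$ and $\phi'$ have at most $J-1$ and $J-2$ sign changes, respectively, and all of these are used to the right of $y_1$. Thus $\phi\ge\sigma$ and $\phi'\le0$ on $[0,y_1]$. In particular, $\phi\ge\sigma(\eta)$ on $[0,\eta]$. By (2.1),
$$\int_0^\eta\phi e^s=P_n(\phi)-\int_\eta^1\phi e^s\le2\big(1+P_n(\sigma)\big).\qquad∎$$

Let $A_m,T_m,G_m$ refer to the $m$th sample. By (2.3) and Proposition 5.2(a), on $\underline\Omega$ we have
$$T_m\le CA_mG_m^{1-k},\qquad A_m\le C\log(2/G_m).\tag{5.4}$$

For $k=2$, (2.2) gives $\|\hat p\|\le C(1+\sum_m T_m)$.

For $k\ge3$, we have $|(\log\hat p)''|\le C\sum_m T_m$. At an interior maximum, the derivative of $\log\hat p$ vanishes. At an endpoint, its inward derivative is at least $-C\sum_m A_mG_m^{-\mu}$ by Proposition 5.2(b). Taylor's formula and $\int\hat p=1$ give
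$$\|\hat p\|\le C\sum_m\big(1+\sqrt{T_m}+A_mG_m^{-\mu}\big),$$
where the last term is needed only for a maximum at an endpoint.

For $k=4$ and $M=1$ we improve that term. Suppose the maximum is at $0$, and put $\sigma=A-s$ and $\Lambda=\sigma'(0)\ge0$. Let $\eta=c\min\{G,(1+T)^{-1/2}\}$, with $c$ so small that $|\sigma(x)-\Lambda x|\le1$ on $[0,\eta]$. By Lemma 5.3 and (2.3),
$$e^{A-1}\eta\le(1+\Lambda\eta)\int_0^\eta e^s\le(2+\sigma(\eta))\int_0^\eta e^s\le4+2A.$$

In every case, (5.4) now yields
$$\|\hat p\|_2^2\le\|\hat p\|\le C\sum_mG_m^{-1/\gamma}\log^2(2/G_m).$$
By (5.1), $\|\hat p-p\|_2^2$ has finite conditional moments of every order less than $\gamma$. This proves the upper bound in Theorem 4.2(b).

### 5.3 Proof of the lower bounds on the tails

Fix a compact set of samples, of positive measure, on which every cell contains $k$ distinct points. On this set $c\le\hat p_m\le C$. Such factors change $L^2$ norms and normalizing constants by bounded factors only. Every sample not described below is taken from this set.

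For $k\ge3$ and $z\in I_1$, consider
$$\sigma_z(x)=a(t_1-x)_+^{k-1}-b(t_2-x)_+^{k-1}+(t_3-x)_+^{k-1}\in\operatorname{span}(B_1,B_2,B_3).$$
For $x<t_2$ and $w=1/(t_2-x)$,
$$w^{k-1}\sigma_z=a\big(1-(t_2-t_1)w\big)_+^{k-1}-b+\big(1+(t_3-t_2)w\big)^{k-1}.$$
Exactly one choice of $a,b$ gives a double zero at $z$, and it has $a>0$. The right side is then strongly convex in $w$. So $\sigma_z>0$ on $[0,t_3)\setminus\{z\}$, and $\sigma_z(x)\ge c(x-z)^2$ on $I_1$. The same formula shows that every element of $\operatorname{span}(B_1,B_2,B_3)$ with a double zero at $z$ is a multiple of $\sigma_z$.

**Proof of Theorem 4.2(a).** Let $k\ge3$. With probability at least $c\delta$, the first sample has one point $z$ in the middle third of $I_1$, one point in $(t_3-\delta,t_3)$, and all other points in $I_4,\dots,I_K$, at least $k$ in each. A nonnegative spline vanishing on this sample is a multiple of $\sigma_z$, and hence zero. So $\hat p_1$ exists. By (2.1),
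$$\int_{I_1}\hat p_1\ge P_n^1(B_1)\ge c,\qquad\int_{I_1}(x-z)^2\hat p_1\le CP_n^1(\sigma_z)\le C\delta^{k-1}.$$
Thus a fixed amount of mass lies within $C\delta^{(k-1)/2}$ of $z$, and $\|\hat p_1\|_2^2\ge c\delta^{-(k-1)/2}$.

For $k=2$, place one point in $(0,\delta)$ and the others in $I_3,\dots,I_K$, at least two in each. The estimator exists, and testing (2.1) with $B_1$ and $B_2$ gives $\|\hat p_1\|_2^2\ge c/\delta$ in the same way. ∎

This also proves (b), except when $k=4$ and $M\ge2$. For that case we need to control the fit away from the nearly empty cells.

**Lemma 5.4.** *Let $r\ge1$ and $z\in I_1$. Let $F$ be the closure of a union of cells that includes $I_{r+1}$ and excludes $I_1,\dots,I_r$. Suppose that $F\cup\{z\}$ is the zero set of an element of $\mathcal S_+$. Consider a convergent sequence of samples with fits $e^s$. Suppose that the limit sample lies in $F\cup\{z\}$, contains $z$, and has $k$ distinct points in each cell of $F$. Then:*

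*(a) the coefficients in $s$ of the B-splines that do not vanish identically on $F$ remain bounded;*

*(b) every weak limit of $e^sdx$ has an atom at $z$. If $u$ is the part of $s$ in $\operatorname{span}(B_1,\dots,B_r)$, then $\|u\|\to\infty$, and every limit of $-u/\|u\|$ is nonnegative and vanishes at $z$.*

*Proof.* A weak limit $\pi$ has the same spline moments as the limit sample. So it is carried by $F\cup\{z\}$, and $\pi(B_1)>0$ gives the atom.

Suppose that (a) fails. Let $v$ be the part of $s$ involving the B-splines in (a), corrected by a multiple of $B_1$ so that $v(z)=0$. Then $v=s$ on $F$, and $\|v\|\asymp\|s\|_F$. Along a subsequence, $\|v\|\to\infty$, $v/\|v\|\to v_0$ and $e^sdx\to\pi$. By (2.2), $v_0\le0$ on $F$. Also, $v_0$ is not identically zero there. So its mean over the limit sample is negative, that is, $\pi(v_0)<0$.

However, if $x\in F$ and $v_0(x)<0$, then $s\to-\infty$ uniformly near $x$. This is clear within $F$. On a cell outside $F$ with endpoint $x$, we have $s(y)-v(y)=a|y-x|^{k-1}$, and $\int e^s=1$ forces $a\le C\|v\|$, so it holds there too. Hence $\pi(v_0)=0$, a contradiction.

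By (a), $s-u$ is bounded on $[0,t_r]$. The rest of (b) follows from the atom and from $\int e^s=1$. ∎

**Proof of Theorem 4.2(b) for $k=4$ and $M\ge2$.** We construct an event of probability $\delta^{1+o(1)}$ on which $\|\hat p\|_2^2\ge c\delta^{-2}$. The small spurious mass in Step 3 resembles a phenomenon found by Junk [10] in maximum entropy moment problems.

*Step 1: the layout.* Since $K\ge26$, we can write $K=6+6a+5b$ with integers $a,b\ge0$. Label the cells, from left to right, by the word
$$\mathtt{EEEEF}\ (\mathtt{EEEEFF})^a\ (\mathtt{EEEEF})^b\ \mathtt E.$$
Let $F$ be the closure of the union of the $\mathtt F$-cells. Each run of $\mathtt E$-cells after the first is the support of a single B-spline. We call these runs *holes*.

For $1\le i\le r=\lceil K/2\rceil$, one of $I_{2i-1},I_{2i}$ is an $\mathtt E$-cell. Choose $z_i$ in such a cell, with $z_1$ in the open last third of $I_1$ and $z_2\in I_4$. Let $\mathcal Z$ consist of $z_0=0$, the points $z_1,\dots,z_r$, and also $1$ if $K$ is even.

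By (S2), applied to $B_2,\dots,B_{2r+2}$, some nonzero $\sigma_{\mathcal Z}\in\mathcal S_+$ vanishes on $\mathcal Z$. No such spline has any further zero. Indeed, counting interior points twice, $\mathcal Z$ imposes $J-1$ conditions, and $B_{2i},B_{2i+1},B_{2i+2}$ are positive at $z_i$ for $i\ge1$. Any further point therefore completes a uniquely solvable interpolation problem by (S1).

Put $\delta_2=\log^{-6}(1/\delta)$ and $\delta_1=\delta_2^{14n}$.

*Step 2: the second sample.* Require all its points to be within $\delta_2$ of $\mathcal Z$, with at least one near each element, and require $G_2\ge\delta_2^{4n}$. By (5.1) with exponent $1/2$, this has probability at least $c\delta_2^n$. Condition (I) holds: use a point near $z_i$ for the indices $2i+1$ and $2i+2$, and a point near $1$ for $J$ if $K$ is even.

We have $\int\sigma_{\mathcal Z}\hat p_2\le C\delta_2$ and $\sigma_{\mathcal Z}\ge c\operatorname{dist}(\cdot,\mathcal Z)^3$. Hence $\|\hat p_2\|\ge c\delta_2^{-1/3}$. By (2.3) and (5.4), for small $\delta$,
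$$c\log^2(1/\delta)\le T_2\le\delta_2^{-13n}.\tag{5.5}$$
By (2.3), every limit of $-s_2/T_2$ as $\delta\to0$ is a nonzero element of $\mathcal S_+$ that vanishes on $\mathcal Z$. It is therefore positive off $\mathcal Z$.

*Step 3: the first sample.* Require it to consist of:

- two points $z\pm d$, with $z$ in the middle third of $I_1$ and $\delta\le d\le2\delta$;
- one point in each hole, within $\delta_1$ of its left end;
- one point in each of a fixed family of disjoint closed subintervals of the $\mathtt F$-cells, with at least four subintervals in each such cell.

This has probability at least $c\delta\delta_1^K$. A nonnegative spline vanishing on the sample vanishes on $F$, on the holes, and on $I_1$, where it has two double zeros. So it is zero, and $\hat p_1$ exists.

It suffices to show that every sequence of such pairs of samples with $\delta\to0$ has a subsequence on which $\liminf\delta^2\|\hat p\|_2^2>0$. We pass to subsequences freely, and assume $z\to\bar z$.

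Let $\phi_z$ be the element of $\operatorname{span}(B_1,\dots,B_4)$ that equals $(z-x)^3$ on $I_1$. Then $(z-x)_+^3-\phi_z$ is a positive multiple of the B-spline with knots $z,t_1,\dots,t_4$. So $\phi_z<0$ on $(z,t_4)$. For small $c>0$, the sum of $\sigma_{\bar z}-c\phi_{\bar z}$ and the B-splines of the holes is nonnegative, with zero set $F\cup\{\bar z\}$. Lemma 5.4 gives
$$s_1=u+\sum_{\text{holes}}y_jB_j+v,\qquad U:=\|u\|\to\infty,\qquad -u/U\to\sigma_0,$$
where $u\in\operatorname{span}(B_1,\dots,B_4)$ and $v$ has bounded coefficients. For each hole, $\int B_je^{y_jB_j}\le C\delta_1^3$. So $y_j\to-\infty$, and the integral is at least $c|y_j|^{-4/3}$. Hence $y_j\le-1/\delta_1$ eventually. By (2.2), $A_1\le C\log U$.

On $I_1$ we have $\sigma_0=(x-\bar z)^2\ell(x)$, with $\ell$ affine and positive on the open cell. Thus $-s_1''\asymp U$ on a fixed interval $W$ around $\bar z$, and $s_1$ has a maximizer $x_*\to\bar z$ in $W$. Since $\int\hat p_1=1$, we have $\hat p_1(x_*)\le C\sqrt U$. Testing (2.1) with $B_1$ and $\sigma_z$ gives $\hat p_1(x_*)\ge c/\delta$. The last inequality in (2.3) gives $d+|z-x_*|\le C\sqrt{\log U/U}$. Consequently,
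$$c\delta^{-2}\le U\le\delta^{-3},\qquad\int_W|x-z|^3\hat p_1\le C(\log U/U)^{3/2}.\tag{5.6}$$

On the other hand, $P_n^1(\phi_z)=0$. Hence
$$\int_0^z(z-x)^3\hat p_1\ge\int_{I_4}|\phi_z|\,\hat p_1\ge c\int_0^hw^3e^{-CUw^3}dw\ge cU^{-4/3}.$$
By (5.6), the interval $W$ cannot account for this integral. Moreover, $\hat p_1\le e^{-cU}$ on compact sets where $\sigma_0>0$. It follows that $\ell(0)=0$ and that, for a fixed small $\eta>0$,
$$s_1'\le-cU\ \text{ on }[0,\eta],\qquad\hat p_1(0)\ge cU^{-4/3}.\tag{5.7}$$
Since $\sigma_0(0)=0$, the spline $\sigma_0$ is not a multiple of $\sigma_{\bar z}$. So it involves $B_4$ and is positive on $I_4$. Therefore $s_1\le-c\min(U,1/\delta_1)\le-2T_2$ on a fixed neighborhood of $\mathcal Z\setminus\{0\}$.

*Step 4: the product.* By (2.3), (5.5) and (5.6), we have $A_1+A_2+\log U=o(T_2)$ and $T_2=o(U)$. Steps 2 and 3 give $s_1+s_2\le-cT_2$ on $[\eta,1]$. They also give
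$$\int_0^{1/U}e^{s_1+s_2}\ge cU^{-7/3}e^{-o(T_2)}=e^{-o(T_2)}.$$
So the normalized product of $\hat p_1$ and $\hat p_2$ has mass tending to one on $[0,\eta]$. By (5.7), its logarithmic derivative there is at most $-cU$. Half of its mass therefore lies in $[0,C/U]$, and its squared $L^2$ norm is at least $cU\ge c\delta^{-2}$. ∎

### 5.4 Proof of the error bound with pseudo-observations

Constants now depend only on $k,M$ and the constants in (H2) and (H3). Fix $m$, and write $\nu=\nu_m$ and $\check p_m=e^s$. Choose $s_0\in\mathcal S$ with $\|s_0-\log p_m\|\le\rho\le1$. Put $f=e^{s_0}$, $u=s-s_0=\sum u_jB_j$, $U_i=\|u\|_{I_i}$, and
$$Z_i=K\sup_{\deg Q<k,\ \|Q\|_{I_i}\le1}\Big|\int_{I_i}Q\,(d\nu-f\,dx)\Big|,\qquad V_i=1+\sum_{|i'-i|<k}Z_{i'}.$$
Testing (2.1) with $B_i+\dots+B_{i+k-1}$, and then using (2.2), gives
$$K\nu(I_i)+K\int_{I_i}e^s\le CV_i,\qquad\|e^s\|_{I_i}\le CV_i(1+U_i).\tag{5.8}$$

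Let $\zeta,\eta\in(0,1)$ be small constants. Call $I_i$ *good* if $Z_{i'}\le\zeta$ whenever $|i'-i|<k$, and *bad* otherwise. Put
$$H_i=Z_i^2+\varepsilon^{-1}V_i^2\,\mathbf 1\{I_i\text{ bad}\}.$$

We use exponential weights in the manner of Agmon [1], but hold them constant across bad cells. This avoids any preliminary bound on $\|u\|$. Call the pair $(j,j+1)$ *open* if every cell on which both $B_j$ and $B_{j+1}$ are positive is good. Given a cell index $i_0$, let $w_j=e^{-\eta b_j}$, where $b_j$ is the number of open pairs between $i_0$ and $j$.

**Lemma 5.5.** *If $\zeta$ and $\eta$ are small enough, then*
$$\sum_{I_i\text{ good}}w_i\min(U_i,U_i^2)+\varepsilon\sum_{I_i\text{ bad}}w_iU_i\le C\sum_iw_iH_i.$$
*This also holds with $w\equiv1$. If all cells are good, it also holds for $\nu=P_n^m$, with $H_i=Z_i^2$.*

*Proof.* Test (2.1) with $\phi=\sum w_ju_jB_j$. On $I_i$ we have $\phi=w_i(u+Q_i)$, where $\|Q_i\|_{I_i}\le C\eta U_i$ by (S3), and $Q_i=0$ on bad cells. Thus
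$$\sum_iw_iE_i=0,\qquad E_i=K\int_{I_i}(u+Q_i)(e^sdx-d\nu).$$

On a good cell, Section 2.2 and (5.8) give
$$K\int_{I_i}fu(e^u-1)\ge c\min(U_i,U_i^2),\qquad K\int_{I_i}f|e^u-1|\le C\min(1,U_i).$$
Therefore
$$E_i\ge(c-C\eta)\min(U_i,U_i^2)-2Z_iU_i\ge c'\min(U_i,U_i^2)-CZ_i^2.$$
The last step uses $Z_i\le\zeta$ if $U_i\ge1$, and Young's inequality otherwise.

On a bad cell, let $a=\max(0,\sup_{I_i}u)$. We have $ue^s=fue^u\ge-C$. Since $\nu\ge\varepsilon\,dx$,
$$K\int_{I_i}u\,d\nu\le aK\nu(I_i)-\varepsilon K\int_{I_i}(a-u)\le CV_ia-c\varepsilon U_i.$$
By (5.8), $1+a\le C(V_i+\sqrt{U_i})$. Young's inequality gives $E_i\ge c'\varepsilon U_i-CV_i^2/\varepsilon$. Summing over the cells proves the lemma. ∎

**Proof of Theorem 4.3.** Apply Bernstein's inequality to $k$ scaled monomials on $I_i$. This gives
$$\mathbb P(Z_i>C\rho+t)\le C\exp\big(-c(n/K)\min(t,t^2)\big).$$
So, for small $\rho_0$, writing $\|\cdot\|_{L^r}$ for moments,
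$$\|Z_i\|_{L^r}\le C_r\rho,\qquad\mathbb P(Z_i>\zeta)\le Ce^{-cn/K},\qquad\|H_i\|_{L^r}\le C_r\rho^2.\tag{5.9}$$

The same bounds hold if the sample is replaced by a Poisson process of intensity $np_m$, and then the $Z_i$ are independent. On a set of probability $\pi\le1/2$, the law of the restricted sample has a bounded density with respect to the Poisson law. Indeed, at a configuration of $j$ points this density is
$$\frac{\mathbb P(\operatorname{Poi}(n(1-\pi))=n-j)}{\mathbb P(\operatorname{Poi}(n)=n)}\le C.$$

Between $i_0$ and $i$, choose $\lfloor c|i-i_0|\rfloor$ disjoint blocks of $3k$ consecutive cells, of total probability at most $1/2$. A block on which all $Z_{i'}\le\zeta$ supplies an open pair. Under the Poisson law these events are independent, and each has probability at least $1/2$. Hence $\|w_i\|_{L^r}\le C_re^{-c_r|i-i_0|}$.

By Hölder's and Minkowski's inequalities, $W=\sum_iw_iH_i$ satisfies $\|W\|_{L^r}\le C_r\rho^2$. Lemma 5.5 gives
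$$U_{i_0}\le C\big(\sqrt W+W+\varepsilon^{-1}W\,\mathbf 1\{I_{i_0}\text{ bad}\}\big),$$
so $\|U_{i_0}\|_{L^r}\le C_r\rho$ by (5.9). By (5.8), $\|e^s-f\|_{I_i}\le CV_iU_i$. This proves (a). Telescoping the product gives the bound for $\check p^*$ in (b).

To handle normalization, let $\bar H$ be the sum of $H_i/K$ over all cells and all $M$ samples. Note that $H_i\ge1$ on bad cells. If $\bar H\le c_*$, for a small constant $c_*$, then Lemma 5.5 with $w\equiv1$ shows that at least half the cells have $U_i\le1$ for all $M$ samples. Then $\int\check p^*\ge c$, and so $\|\check p-p\|_2\le C\|\check p^*-p^*\|_2$.

For each sample, $\sum_i H_i\le C\sum_i Y_i$, where
$$Y_i=Z_i^2\big(1+\varepsilon^{-1}\mathbf 1\{Z_i>\zeta\}\big),\qquad\|Y_i\|_{L^r}\le C_r\rho^2.$$
Split the cells into a bounded number of groups, each of probability at most $1/2$. Under the Poisson law, the sum of $Y_i/K$ over a group has mean $O(\rho^2)$ and eighth central moment $O(K^{-4}\rho^{16})$. Hence, for small $\rho_0$,
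$$\mathbb P(\bar H>c_*)\le CK^{-4}\rho^{16}.$$
The splitting can fail only for bounded $K$, and then this bound follows directly from (5.9).

Finally, (2.2) bounds $\|\check p\|_2^2$ by $CK(1+\sum U_i)$, with the sum over all cells and samples. This has $L^2$ norm $O(K^2)$. By the Cauchy–Schwarz inequality, the event $\{\bar H>c_*\}$ contributes $O(\rho^8)$ to the MISE. ∎

### 5.5 Proof of the dichotomy for the interpolated estimator

**Proof of Theorem 4.4(a).** Use the notation of Section 5.4 with $\nu=P_n^m$. Let $\mathcal G$ be the event that all cells are good for all samples. For small $c_0$,
$$\mathbb P(\mathcal G^c)\le CKe^{-cn/K}\le Cn^{-3}.$$
On $\mathcal G$, a polynomial $Q$ of degree less than $k$, nonnegative on $I_i$ with $\|Q\|_{I_i}=1$, satisfies $K\int_{I_i}Q\,dP_n^m\ge c-\zeta>0$. So $\mathcal G\subset\underline\Omega$, and $\mathbb P(\underline\Omega)\ge1/2$ for small $\rho_0$.

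On $\mathcal G$, Lemma 5.5 gives
$$U_{i_0}^2\le C\sum_ie^{-\eta|i-i_0|}Z_i^2\le C.$$
Hence $c\le\hat p^*\le C$ there, and $\mathbb E[(\hat p^*(x)-p^*(x))^2;\mathcal G]\le C\rho^2$ for every $x$. Each value of $\Pi\hat p^*$ is a bounded linear combination of $l+1$ nodal values. Thus
$$\mathbb E\big[\|\Pi\hat p^*-p^*\|_2^2;\mathcal G\big]\le C\big(\rho^2+\|p^*-\Pi p^*\|^2\big).$$
By (S4), $\tilde\lambda$ is a convex combination of the nodal values of $\hat p^*$, with weights at least $c\Delta x$. So $\tilde\lambda\ge c$ on $\mathcal G$, and the last bound holds for $\tilde p-p$ as well. On all of $\underline\Omega$ we have $\|\tilde p\|\le C/\Delta x\le Cn$. The set $\underline\Omega\setminus\mathcal G$ therefore contributes at most $C/n\le C\rho^2$. ∎

**Proof of Theorem 4.4(b).** By (S4), the composite quadrature rule defining $\tilde\lambda$ has weights of both signs among the nodes $\Delta x,\dots,l\Delta x\in I_1$. Let $z$ be one of these nodes, with nonzero weight. Let the first sample consist of $z$, the point $t_3-\delta$, and fixed points in $I_4,\dots,I_K$, at least $k$ distinct ones in each. Fix the other samples as in Section 5.3.

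As $\delta\to0$, Lemma 5.4 applies with $F=[t_3,1]$, and $-u/\|u\|\to\sigma_z/\|\sigma_z\|$. So $s_1$ is bounded above on $[t_2,1]$ and at every node other than $z$. Because of the limiting atom,
$$P_n^1(s_1)=\int\hat p_1\log\hat p_1\to\infty.$$
Hence $s_1(z)\to\infty$. For small $\delta$, the sign of $\tilde\lambda$ is therefore that of the weight at $z$.

Fix such a $\delta$, and let $z$ move between two nodes with weights of opposite signs. The estimator exists throughout, and $\tilde\lambda$ is a smooth function of $z$ that changes sign. Thus $\int_{\{\tilde\lambda\ne0\}}|\tilde\lambda|^{-1}dz=\infty$, while $\|\Pi\hat p^*\|_1$ is bounded below. All of this persists when the remaining sample points vary in a small open set. Tonelli's theorem completes the proof. ∎

## 6 Examples

### 6.1 The mean $L^2$ error

Taking a square root does not always restore integrability. By Theorem 4.2, $\mathbb E[\|\hat p-p\|_2\mid\underline\Omega]$ is finite for linear and quadratic splines, and for a single cubic fit. It is infinite for every $k\ge5$. This is so even when every $p_m$ is uniform, in which case the logspline model is correctly specified.

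### 6.2 Hölder subset posteriors

Let each $\log p_m$ be Hölder of order $q\in(0,k]$, and keep $M$ fixed. Put $\beta=q/(2q+1)$ and take $K\asymp n^{1/(2q+1)}$. Jackson's theorem [4] and Theorem 4.3 give
$$\operatorname{MISE}(p,\check p)=O(n^{-2\beta}).$$
This is the minimax order, since the problem reduces to ordinary density estimation when $p_2,\dots,p_M$ are uniform. The result includes $q\le1/2$, where the optimal $K$ violates the condition $K^2/n\to0$.

Now let $q\ge1$ and $k\ge3$, and take the step $\Delta x\asymp n^{-\beta(1/(l+1)+1/q)}$ proposed in [12]. Then $K\Delta x\to0$ and
$$\|p^*-\Pi p^*\|=O(\Delta x^{\min(q,l+1)})=O(n^{-\beta}).$$
By Theorem 4.4, the rate $n^{-2\beta}$ stated for $\tilde p$ in [12, Theorem 4.4] holds at this step exactly when $l\in\{1,\dots,7,9\}$.

## 7 Appendix

### 7.1 Hypotheses

**(H1)** The $M\ge1$ samples are independent, and the $m$th consists of $n$ independent draws from a density $p_m$ on $[0,1]$. All fits use the same space $\mathcal S$.

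**(H2)** $|\log p_m|\le L$ on $[0,1]$ for every $m$.

**(H3)** $c_1/K\le|I_i|\le c_2/K$ for every $i$, with fixed $c_1,c_2>0$.

### 7.2 B-splines

Facts (S1) and (S3) can be found in [4].

**(S1)** B-spline collocation matrices at increasing points are totally nonnegative. Let $x_1\le\dots\le x_J$, where only interior points may be repeated, each occurring at most $k-1$ times. Hermite interpolation from $\mathcal S$ at these points is uniquely solvable if and only if $B_j(x_j)>0$ for all $j$.

**(S2)** A space $U\subset C[a,b]$ of dimension $d$ is *weak Chebyshev* if its elements have at most $d-1$ sign changes. Consecutive B-splines span such a space [4]. By Jones and Karlovitz [9]:

1. (i) for any $a=z_0<z_1<\dots<z_d=b$, some nonzero $u\in U$ has $(-1)^iu\ge0$ on each $[z_i,z_{i+1}]$;
2. (ii) for any $g\in C[a,b]$, there is $u\in U$ such that $g-u$ attains its supremum norm with alternating signs at $d+1$ points.

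Letting pairs of points merge in (i) shows that, if $d=2r+1$, some nonzero nonnegative element of $U$ vanishes at any $r$ prescribed interior points.

**(S3)** Under (H3), $\|\sum_j u_jB_j\|_{I_i}\asymp\max_{i\le j<i+k}|u_j|$, with constants depending only on $k$ and $c_2/c_1$.

### 7.3 Newton–Cotes weights

**(S4)** (Bernstein [3].) The closed Newton–Cotes rule with $l+1$ nodes has only positive weights if $l\le7$ or $l=9$. It has a negative weight if $l=8$ or $l\ge10$.
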